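# FBstab with Squared Regularization: Quadratic Convergence per Newton Step on Every Convex Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convergence theorem for FBstab, the proximally stabilized Fischer–Burmeister method of Liao-McPherson and Kolmanovsky. That theorem assumes that a solution exists and gives a linear or superlinear rate for the outer iterations. We square the regularization parameter at each iteration and try undamped steps first. We prove that, on every convex quadratic program and from every initial guess, all but finitely many proximal iterations then consist of a single Newton step. The method converges R-quadratically to a solution or, if there is none, to a certificate of infeasibility. Neither strict complementarity nor an active set estimate is needed. We also give an explicit radius of quadratic convergence that involves no condition number.

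## 1 Introduction

A model predictive controller solves a convex quadratic program (QP) at each sampling instant. Its constraints may be redundant or weakly active, and a disturbance may make them infeasible. The cost of a Newton-type solver lies mainly in its linear systems. A convergence rate is therefore most informative when it counts linear solves and assumes nothing beyond convexity.

FBstab [1] applies the proximal point algorithm [2] to the optimality conditions and solves the subproblems by a semismooth Newton method. Its main result [1, Theorem 3] states that, if a solution exists, the proximal iterates converge linearly, and superlinearly when the regularization parameter $\sigma_k$ tends to zero. It does not bound the number of Newton steps, whose matrices can approach singularity as $\sigma_k\to0$. For problems without a solution, [1, Theorem 5] describes the limit of the differences of the iterates but gives no rate.

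Several methods converge rapidly on solvable degenerate problems. For monotone complementarity problems, Yamashita and Fukushima [3] prove superlinear convergence of a proximal point method with the Newton steps counted, provided that the limit is strictly complementary. Dan, Yamashita and Fukushima [4] remove this condition and reach a quadratic rate by identifying the degenerate indices and switching to a different, smooth system. These two papers are the closest to ours. Behling et al. [5] keep the Fischer–Burmeister (FB) function and obtain order at least $1.5$ using constrained Levenberg–Marquardt subproblems. Recently, Lee and Wright [6] obtained quadratic rates under an error bound, with an affine generalized equation solved approximately at each iteration. Ding, Feng and Li [7] obtained a superlinear rate for degenerate polyhedral projection by selecting an extreme dual representative before each Newton step. All of these results require a solution to exist.

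For infeasible problems, Chiche and Gilbert [8] prove that the augmented Lagrangian method approaches the closest feasible QP linearly, and Andrews, Carpentier and Taylor [9] give rates for general convex programs. Both count outer iterations. The method of Byrd, Curtis and Nocedal [10] detects infeasibility superlinearly, but it solves QP subproblems and needs regularity conditions.

In this paper we keep the linear systems of FBstab and change its parameter, warmstart and step acceptance rules. We prove the following.

(i) On every convex QP, solvable or not, each proximal iteration eventually takes exactly one Newton step. Accuracy $\varepsilon$ costs $\log_2\log_2(1/\varepsilon)+O(1)$ linear solves in total (Theorem 2).

(ii) The undamped method converges quadratically within an explicit radius. This radius depends only on the norm of the problem matrix and on the smallest positive slack or multiplier (Theorem 3).

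(iii) The rate in (i) also holds for infeasibility certificates and, if the dual is feasible, for a solution of the closest feasible QP (Corollary 2).

Relative to [1], we remove the solvability assumption and replace a superlinear rate per subproblem by a quadratic rate per linear solve. Relative to [3,4], which also cover nonlinear problems, we dispense with solvability, strict complementarity and index identification at once. The main observation is that an FB step which produces a wrong sign changes the linearization of that constraint for many subsequent steps. If $\sigma_k$ is squared at every iteration, this effect never wears off, so each constraint can spoil only one late step.

## 2 Problem Setting and Mathematical Preliminaries

We study

$$\min_z\ \tfrac12z^THz+f^Tz\quad\text{s.t.}\quad Gz=h,\quad Az\le b,\tag{1}$$

where $H=H^T\succeq0$, $G\in\mathbb R^{m\times n}$ and $A\in\mathbb R^{q\times n}$. Its dual is feasible if $Hz+f+G^T\lambda+A^Tv=0$ has a solution with $v\ge0$. Write $x=(z,\lambda,v)$ and

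$$F(x)=Kx+w,\quad K=\begin{bmatrix}H&G^T&A^T\\-G&0&0\\-A&0&0\end{bmatrix},\quad w=\begin{bmatrix}f\\h\\b\end{bmatrix},\quad E=\begin{bmatrix}0\\0\\I_q\end{bmatrix}.$$

Note that $x^TKx=z^THz\ge0$. With a slack $y\in\mathbb R^q$, the Karush–Kuhn–Tucker (KKT) conditions are

$$F(x)=Ey,\qquad\min(y,v)=0.$$

Norms are Euclidean, $k$ indexes proximal iterations, $i$ indexes inequalities, and

$$L=\|K\|+3.$$

### 2.1 Nonsmooth Analysis

The FB function [11] is $\phi(y_i,v_i)=y_i+v_i-r$, where $r=(y_i^2+v_i^2)^{1/2}$. It vanishes exactly when $\min(y_i,v_i)=0$. We use the generalized gradient

$$(\gamma_i,\mu_i)=(1-y_i/r,\ 1-v_i/r),$$

with $\gamma_i=\mu_i=1-1/\sqrt2$ if $r=0$. In both cases

$$\gamma_iy_i+\mu_iv_i=\phi(y_i,v_i).\tag{2}$$

### 2.2 Monotone Operators and Error Bounds

The operator $T(x)=\{F(x)-Ey:\min(y,v)=0\}$ is maximal monotone [1, Proposition 1]. Let $P_k=(I+\sigma_k^{-1}T)^{-1}$. We use three classical facts.

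- Both $P_k$ and $I-P_k$ are everywhere defined and nonexpansive [2].
- If $T^{-1}(\bar g)\neq\emptyset$, there are $C_0,\delta_0>0$ such that $\operatorname{dist}(x,T^{-1}(\bar g))\le C_0\|g-\bar g\|$ whenever $g\in T(x)$ and $\|g-\bar g\|\le\delta_0$. This is Robinson's bound [12], which applies because the graph of $T$ is a finite union of polyhedra.
- The distance from a point to a nonempty polyhedron is at most a constant times its constraint violation, and the constant depends only on the coefficient matrices. This is Hoffman's bound [13].

## 3 The Algorithm

The proximal point $P_k(x_k)$ is the $x$-part of the solution of

$$F(x)+\sigma_k(x-x_k)=Ey,\qquad\phi(y_i,v_i)=0\quad(1\le i\le q).\tag{3}$$

We measure the residual of (3) by

$$R_k(x,y)=\|F(x)+\sigma_k(x-x_k)-Ey\|+\|\min(y,v)\|.$$

By (2), an undamped Newton step for (3), which we call a *unit step*, maps $(x,y)$ to the solution $(x^+,y^+)$ of

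$$F(x^+)+\sigma_k(x^+-x_k)=Ey^+,\qquad\gamma_iy_i^++\mu_iv_i^+=0\quad(1\le i\le q).\tag{4}$$

Eliminating $y^+$ gives the block matrix used in FBstab.

**Algorithm 1.** Choose any $x_0$, $y_0$ and $\sigma_0\in(0,\frac12]$. Set $\theta=1/(3q+6)$. For $k=0,1,\dots$:

1. Set $(x,y)\gets(x_k,y_k)$ and $\delta\gets\sigma_k^{4/3}$.
2. Repeat at most $q+2$ times:
   - Replace $(x,y)$ by the result of a unit step.
   - If $R_k(x,y)\le\delta$, the step *passes*. Go to line 4.
   - Otherwise the step *fails*. Keep $(x,y)$ and set $\delta\gets\sigma_k^\theta\delta$.
3. (*Damped phase.*) Run the damped Newton iteration of [1, Algorithm 2] from $x_k$, with $y=b-Az+\sigma_k(v-v_k)$, until $R_k(x,y)\le\delta=\sigma_k^{5/3}$.
4. Set $(x_{k+1},y_{k+1})=(x,y)$ and $\sigma_{k+1}=\sigma_k^2$.

The damped iteration converges to $P_k(x_k)$ for arbitrary problem data [1, Theorem 2], so line 3 terminates. We use no other property of it.

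**Remark 1.** FBstab uses a penalized FB function. The penalty is active only for pairs with $y_i>0$ and $v_i>0$, and the output of (4) contains no such pair. Hence a unit step that follows another unit step is also a Newton step for the penalized function.

### 3.1 Outer Proximal Point Iterations

Define the polyhedral cones

$$D_1=\{z:Hz=0,\ Gz=0,\ Az\le0\},\qquad D_2=\{(\lambda,v):G^T\lambda+A^Tv=0,\ v\ge0\}.$$

By Farkas' lemma, the dual is feasible if and only if $f^Tz\ge0$ on $D_1$. Likewise, (1) is feasible if and only if $h^T\lambda+b^Tv\ge0$ on $D_2$. If both are feasible, the objective is bounded below on the feasible set, so it attains its minimum by the Frank–Wolfe theorem and a KKT point exists.

Let $d=(d^z,d^\lambda,d^v)$ be the projection of $-w$ onto $D_1\times D_2$. Then

$$(w+d)^Td=0,\qquad(w+d)^Td'\ge0\quad\text{for all }d'\in D_1\times D_2.\tag{5}$$

It follows that $d=0$ exactly when (1) is solvable. Set

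$$S=T^{-1}(-d),\qquad p=-Ad^z\ge0.$$

Thus $S$ is the KKT set of the QP with data $w+d$. The *slack* of $x\in S$ is the vector $y$ with $Ey=F(x)+d$. The next proposition is an explicit instance of Kohlberg's invariant half-lines [14].

**Proposition 1.** *The set $S$ is nonempty and closed. If $x\in S$ has slack $y$ and $\tau\ge0$, then $x+\tau d\in S$, with slack $y+\tau p$. In particular, $P_k(x)=x+d/\sigma_k$.*

*Proof.* By (5), the QP with data $w+d$ is primal and dual feasible, so $S\neq\emptyset$. It is closed because the graph of $T$ is closed.

The definitions of $D_1$ and $D_2$ give $Kd=Ep=-K^Td$ and $p^Td^v=d^TKd=0$. Multiplying $Ey=Kx+w+d$ by $d^T$ and using (5) gives $y^Td^v=-p^Tv$. All four vectors are nonnegative, so both sides vanish. Hence $y+\tau p$ and $v+\tau d^v$ are complementary, and $F(x+\tau d)+d=E(y+\tau p)$. Taking $\tau=1/\sigma_k$ gives the last claim. ∎

We separate the motion along $d$ from the rest by defining

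$$\tau_k=\sum_{j<k}\sigma_j^{-1},\qquad u_k=x_k-\tau_kd,\qquad d_{k+1}=\sigma_k(x_{k+1}-x_k).$$

If (1) is solvable, then $u_k=x_k$. The definitions, and an induction using $\sigma_k\le\frac12$, give

$$d_{k+1}-d=\sigma_k(u_{k+1}-u_k),\qquad\sigma_k^{-1}\le\tau_{k+1}\le2\sigma_k^{-1}-1.\tag{6}$$

**Lemma 1.** *Let $c=R_k(x,y)$. Then $\|x-P_k(x_k)\|\le Lc/\sigma_k$. Moreover, there are $x'$ and $g\in T(x')$ with $\|x'-x\|\le c$ and $\|g+\sigma_k(x-x_k)\|\le Lc$.*

*Proof.* Put $a=\min(y,v)$, $x'=x-Ea$ and $y'=y-a$. Then $\min(y',v')=0$, so $g=F(x')-Ey'$ lies in $T(x')$. The vector

$$\zeta=g+\sigma_k(x'-x_k)=\big[F(x)+\sigma_k(x-x_k)-Ey\big]-\big(K+(\sigma_k-1)I\big)Ea$$

has norm at most $(\|K\|+1)c$. This gives the second claim. The first follows from $x'=P_k(x_k+\zeta/\sigma_k)$ and nonexpansiveness. ∎

### 3.2 Inner Semismooth Newton Steps

Fix a pair $(y_i,v_i)$. Call its larger entry $\ell$ the *leading* entry and its smaller entry $a$ the *trailing* entry, with $v_i$ leading in a tie. The *slope* of the pair is

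$$\omega=\frac{r-\ell}{r-a}\in[0,1],\qquad r=\sqrt{a^2+\ell^2},$$

with $\omega=1$ at the origin. Let $a^+$ and $\ell^+$ be the entries in these same two positions after a unit step. The second equation in (4) becomes

$$a^+=-\omega\,\ell^+.\tag{7}$$

We say that the step *resets* the index $i$ if $\ell^+\le0$. By (7), $|a^+|\le|\ell^+|$, and

$$|\min(y_i^+,v_i^+)|=\begin{cases}|a^+|&\text{if $i$ is not reset},\\|\ell^+|&\text{if $i$ is reset}.\end{cases}\tag{8}$$

**Lemma 2.** *Let $\omega^+$ be the slope of $(y_i^+,v_i^+)$.*

*(i) If $\ell>0$ and $|a|\le\ell/2$, then $\omega\le a^2/\ell^2$.*

*(ii) If $i$ is not reset, the leading position is unchanged and $\omega^2/6\le\omega^+\le\omega^2/2$.*

*(iii) If $i$ is reset, then $\omega^+\ge1/6$.*

*(iv) In a sequence of consecutive unit steps, the $j$-th step after one that resets $i$ starts from a slope of at least $6^{-2^j}$ at index $i$.*

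*Proof.* For (i), write $\omega=a^2/[(r+\ell)(r-a)]$ and use $r+\ell\ge2\ell$ and $r-a\ge\ell/2$.

Next put $\varrho=\sqrt{1+\omega^2}$ and $Q=(\varrho+1)(\varrho+\omega)$, so that $2\le Q\le6$. If $\ell^+>0$, then (7) gives $\omega^+=(\varrho-1)/(\varrho+\omega)=\omega^2/Q$. If $\ell^+<0$, the two positions exchange roles and $\omega^+=(\varrho-\omega)/(\varrho+1)=1/Q$. If $\ell^+=0$, then $\omega^+=1$. This proves (ii) and (iii).

In every case $\omega^+/6\ge(\omega/6)^2$. Together with (iii), this gives the lower bound $6\cdot6^{-2^j}$ in (iv). ∎

### 3.3 The Newton Step System

System (4) is nonsingular. Indeed, a solution $(x,y)$ of the homogeneous system has $y_iv_i\le0$ by (7), so $\sigma_k\|x\|^2\le y^Tv\le0$. Its inverse need not stay bounded as $\sigma_k\to0$, and the following estimates take the place of such a bound.

Let $\hat x\in S$, and let $\hat x^+=\hat x+d/\sigma_k$ have slack $\hat y^+$. Put $t_i=\hat y_i^++\hat v_i^+$. We call a unit step *aligned* with $\hat x$ if, whenever $t_i>0$, the leading entry of its input pair is in the position of the positive entry of $(\hat y_i^+,\hat v_i^+)$. Nothing is required when $t_i=0$.

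**Proposition 2.** *Consider a unit step in iteration $k$ that is aligned with $\hat x$ and has input slopes $\omega_i$. Define*

$$\eta=\Big(\sum_i\omega_i^2t_i^2\Big)^{1/2},\qquad\rho=\|x_k-\hat x\|+L\eta/\sigma_k.$$

*Then, with a constant $\chi$ that depends only on $K$:*

*(i) $\|x^+-\hat x^+\|\le\rho$ and $\|y^+-\hat y^+\|\le L\rho$.*

*(ii) If $t_i>L\rho$, then $i$ is not reset and $|\min(y_i^+,v_i^+)|\le2\omega_it_i$.*

*(iii) $\sum_{i:\,t_i=0}|y_i^+v_i^+|\le\sigma_k\rho^2/4$.*

*(iv) If $t_i=0$, then $\min(|y_i^+|,|v_i^+|)\le\chi\sigma_k\rho$.*

*Proof.* Write $\sigma=\sigma_k$. In each pair $(\hat y_i^+,\hat v_i^+)$ with $t_i>0$, replace the zero entry by $-\omega_it_i$. The resulting point $(\tilde x,\tilde y)$ is at distance $\eta$ from $(\hat x^+,\hat y^+)$. By alignment, all of its pairs satisfy (7).

Let $e=x^+-\tilde x$, $s=y^+-\tilde y$ and $e^v=E^Te$. Since (7) is linear and homogeneous, the pairs $(s_i,e_i^v)$ satisfy it too. Thus

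$$s_ie_i^v\le0\quad\text{for all }i.\tag{9}$$

Subtracting $F(\hat x^+)+\sigma(\hat x^+-\hat x)=E\hat y^+$ from (4) gives

$$(K+\sigma I)(x^+-\hat x^+)-E(y^+-\hat y^+)=\sigma(x_k-\hat x).\tag{10}$$

Consequently $\zeta=(K+\sigma I)e-Es$ satisfies

$$\|\zeta\|\le\sigma\|x_k-\hat x\|+(\|K\|+2)\eta=\sigma\rho-\eta.$$

Taking the inner product of $\zeta$ with $e$ and using (9), we obtain

$$\sigma\|e\|^2+\sum_i|s_ie_i^v|\le\|\zeta\|\,\|e\|.\tag{11}$$

(i): By (11), $\|e\|\le\|\zeta\|/\sigma$. Hence $\|x^+-\hat x^+\|\le\|\zeta\|/\sigma+\eta\le\rho$. The bound on $y^+$ follows from (10).

(ii): By (i), $0<\ell^+<2t_i$. Apply (7) and (8).

(iii): By (11), $\sum_i|s_ie_i^v|\le\|\zeta\|^2/(4\sigma)\le\sigma\rho^2/4$. When $t_i=0$ we have $(s_i,e_i^v)=(y_i^+,v_i^+)$.

(iv): By (9), each pair $(s_i,e_i^v)$ lies in the closed second or fourth quadrant. Fix such a quadrant for each $i$. Let $\mathcal C$ be the polyhedral cone of points $(\bar e,\bar s)$ that satisfy $K\bar e=E\bar s$ and whose pairs lie in these quadrants. On $\mathcal C$,

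$$0\le\bar e^TK\bar e=\sum_i\bar s_i\bar e_i^v.$$

Every term is nonpositive, so every term vanishes. Therefore

$$\min(|s_i|,|e_i^v|)\le\operatorname{dist}((e,s),\mathcal C)\le\chi_0\|Ke-Es\|,$$

where $\chi_0$ is the largest Hoffman constant of the $2^q$ possible cones. Finally, $\|Ke-Es\|\le\|\zeta\|+\sigma\|e\|\le2\sigma\rho$, so we may take $\chi=2\chi_0$. ∎

## 4 Convergence Analysis

We first treat the outer iterates, using the error bound technique of Luque [15], and then count Newton steps. Constants in $O(\cdot)$ may depend on the problem and the run. They do not depend on $k$ or on the position of a step within its iteration. Write

$$c_{k+1}=R_k(x_{k+1},y_{k+1})\le\sigma_k^{4/3}.$$

**Theorem 1 (Outer convergence).** *For every run of Algorithm 1 there is $(u^*,y^*)$ such that $u_k\to u^*$ and $y_k-\tau_kp\to y^*$. For all large $\tau$, the point $u^*+\tau d$ lies in $S$ and has slack $y^*+\tau p$. Moreover,*

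$$\|u_k-u^*\|=O\big(\sigma_k^{2/3}+c_{k+1}/\sigma_k\big)=O(\sigma_k^{1/3}),\qquad\|d_k-d\|=O(\sigma_k^{2/3}).\tag{12}$$

*Proof.* Let $\Delta_k=\operatorname{dist}(x_k,S)$ be attained at $\hat x$. Then $P_k(\hat x)=\hat x+d/\sigma_k\in S$. Lemma 1 and the nonexpansiveness of $P_k$ and $I-P_k$ give

$$\Delta_{k+1}\le\Delta_k+Lc_{k+1}/\sigma_k,\qquad\|u_{k+1}-u_k\|\le\Delta_k+Lc_{k+1}/\sigma_k.\tag{13}$$

Since $\sum_k\sigma_k^{1/3}<\infty$, the sequence $\Delta_k$ is bounded. By (6),

$$\|d_{k+1}-d\|\le\sigma_k\Delta_k+Lc_{k+1}.\tag{14}$$

Lemma 1 now provides $x'$ within $c_{k+1}$ of $x_{k+1}$ and $g\in T(x')$ with $\|g+d\|\le\sigma_k\Delta_k+2Lc_{k+1}$. This tends to zero, so Robinson's bound yields

$$\Delta_{k+1}=O(\sigma_k\Delta_k+\sigma_k^{4/3}).$$

Boundedness first gives $\Delta_{k+1}=O(\sigma_k)$, that is, $\Delta_k=O(\sigma_k^{1/2})$. Substituting this back gives $\Delta_k=O(\sigma_k^{2/3})$. The estimate for $d_k$ follows from (14).

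The second inequality in (13) now shows that $u_k$ converges. Its increments after the $k$-th sum to $O(\sigma_{k+1}^{1/3})=O(\sigma_k^{2/3})$, which proves (12).

Finally, $E(y_k-\tau_kp)=F(u_k)+d_k+O(c_k)$. Hence $y_k-\tau_kp$ converges to a vector $y^*$ with $Ey^*=F(u^*)+d$. Since $\min(y_k,v_k)\to0$, the function

$$\tau\mapsto\min(y^*+\tau p,\ E^Tu^*+\tau d^v)$$

tends to zero along $\tau_k$. It is affine for large $\tau$, so it vanishes for large $\tau$. ∎

The next theorem is the main result.

**Theorem 2 (Quadratic convergence per Newton step).** *Apply Algorithm 1 to any convex QP (1), from any initial guess. There is an iteration $k_1$ from which on the damped phase is never entered and at most $q+1$ unit steps fail in total. In particular, all but finitely many iterations consist of exactly one unit step.*

*If $N_k$ is the number of linear systems solved to produce $x_k$, then $N_k\le k+O(1)$. There are $C>0$ and $\beta\in(0,1)$ such that*

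$$\|x_k-\tau_kd-u^*\|+\|d_k-d\|\le C\beta^{2^{N_k}}\qquad(k\ge1).\tag{15}$$

*The left side is at most $\varepsilon$ after $\log_2\log_2(1/\varepsilon)+O(1)$ linear solves. If (1) is solvable, then $d=0$ and $u^*$ is a KKT point.*

*Proof.* For large $k$, the point $\hat x_k=u^*+\tau_kd$ lies in $S$ and has slack $\hat y_k=y^*+\tau_kp$. Let $t_{k,i}$ be the sum of the entries of its $i$-th pair. Let $J$ be the set of indices with $t_{k,i}=0$ for all large $k$.

For $i\notin J$, the positive entry eventually has a fixed position. Put $\kappa_i=1$ if $p_i+d_i^v>0$, and $\kappa_i=0$ otherwise. By (6), for large $k$ the number $t_{k,i}$ lies between two positive constant multiples of $\sigma_k^{-\kappa_i/2}$.

In iteration $k$ we apply Proposition 2 with $\hat x=\hat x_k$. Then $\|x_k-\hat x\|=\|u_k-u^*\|$ and $t_i=t_{k+1,i}$. For $i\notin J$, the number $t_i$ is $O(\sigma_k^{-\kappa_i})$ and is bounded away from zero. Throughout, $k$ is sufficiently large.

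*Step 1: indices outside $J$ are not reset.* Let $i\notin J$. Both $x_k-\hat x_k$ and $y_k-\hat y_k$ tend to zero, so the first step of iteration $k$ is aligned. Its $i$-th input pair has leading entry at least $t_{k,i}/2$. The trailing entry has modulus at most $c_k\le\sigma_k^{2/3}$. By Lemma 2(i),

$$\omega_i=O(\sigma_k^{4/3+\kappa_i}).\tag{16}$$

Thus $\eta=O(\sigma_k^{4/3})$, and $\rho=O(\sigma_k^{1/3})$ by (12). By Proposition 2(ii), no index outside $J$ is reset. By Lemma 2(ii), these indices keep their leading positions and satisfy $\omega_i^+\le\omega_i^2$. A further unit step in the same iteration is therefore aligned, and its $\eta$ and $\rho$ are no larger. By induction, these conclusions hold for every unit step of the iteration.

Call a unit step in iteration $k$ *accurate* if its input slopes satisfy

$$\omega_i\le\sigma_k^{5/3+\kappa_i}\quad\text{for all }i\notin J.$$

An accurate step has $\eta=O(\sigma_k^{5/3})$. We record two facts.

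- (a) Every unit step other than the first of its iteration is accurate. This follows by squaring (16).
- (b) A unit step that directly follows an accurate step is accurate, even if it opens the next iteration. This follows from $\omega_i^+\le\omega_i^2$ and $\sigma_{k+1}=\sigma_k^2$.

*Step 2: an accurate step that fails must reset an index whose input slope is below $\sigma_k^{\theta/2}$.* Suppose an accurate step fails with tolerance $\delta$. The tolerance is then tightened, so the iteration ends with $c_{k+1}\le\sigma_k^\theta\delta$. Also $\sigma_k^{5/3}\le\sigma_k^\theta\delta$, because $(q+2)\theta=1/3$. The first estimate in (12) gives

$$\sigma_k\rho=\sigma_k\|u_k-u^*\|+L\eta=O(\sigma_k^{5/3}+c_{k+1})=O(\sigma_k^\theta\delta).$$

We now bound $|\min(y_i^+,v_i^+)|$ in three cases.

- If $i\notin J$, it is at most $2\eta=O(\sigma_k^\theta\delta)$, by Proposition 2(ii).
- If $i\in J$ is not reset, it equals $|a^+|=O(\sigma_k^\theta\delta)$, by (8) and Proposition 2(iv).
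- If $i\in J$ is reset and $\omega_i\ge\sigma_k^{\theta/2}$, it equals $|a^+|/\omega_i=O(\sigma_k^{\theta/2}\delta)$, by (7), (8) and Proposition 2(iv).

If these cases covered all indices, then $R_k(x^+,y^+)=\|\min(y^+,v^+)\|$ would be $O(\sigma_k^{\theta/2}\delta)$. For large $k$ the step would pass. This proves the claim.

*Step 3: counting failures.* Choose $k_1$ so that Steps 1 and 2 hold for all $k\ge k_1$ and

$$\sigma_{k_1}^{\theta/2}\le6^{-2^{q+1}}.\tag{17}$$

Suppose that at least $q+2$ steps fail in iterations $k\ge k_1$. Consider the steps from the start of iteration $k_1$ through the $(q+2)$-th failure. No damped phase lies between them, since a damped phase is preceded by $q+2$ failures in its own iteration. They are therefore consecutive unit steps.

By (a) and (b), all of them after the first failure are accurate. By Step 2, each of the remaining $q+1$ failures resets an index whose slope is below the threshold of its iteration. There are only $q$ indices, so two of these failures do so for the same index $i$.

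Let the later one occur in iteration $k$. Since the start of iteration $k_1$, it has been preceded by $k-k_1$ passing steps and at most $q+1$ failing steps. One of those steps reset $i$. By Lemma 2(iv) and (17), its input slope satisfies

$$\omega_i\ge6^{-2^{k-k_1+q+1}}\ge\big(\sigma_{k_1}^{\theta/2}\big)^{2^{k-k_1}}=\sigma_k^{\theta/2}.$$

This contradicts the choice of $i$. Hence at most $q+1$ steps fail from iteration $k_1$ on, and the damped phase is not entered again.

Each earlier iteration is finite, so $N_k\le k+M$ for some $M$. By (12), the left side of (15) is $O(\sigma_0^{2^k/3})$. This gives (15) with $\beta=\sigma_0^{2^{-M}/3}$, as well as the count of linear solves. ∎

**Remark 2.** Order two is in general the best possible for this iteration. If some $i\notin J$ has a nonzero slope at iteration $k_1$, the lower bound in Lemma 2(ii) gives $c_k\ge\beta_1^{2^k}$ for some $\beta_1>0$ and all large $k$.

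Theorem 2 does not estimate $k_1$. For a sufficiently good warmstart, however, the tests and the damped phase can be dropped and all constants made explicit. By the *undamped method* we mean the iteration that takes exactly one unit step for each $k$ and sets $\sigma_{k+1}=\sigma_k^2$. Its iterates satisfy $F(x_k)+d-Ey_k=d-d_k$. Hence

$$\mathcal E_k=\|d_k-d\|+\|\min(y_k,v_k)\|$$

is their KKT residual for the data $w+d$. If (1) is solvable, it is their KKT residual for (1).

**Theorem 3 (Explicit radius of quadratic convergence).** *Let $x^*\in S+d$ have slack $y^*$; for a solvable problem, this is any KKT point. Let $J=\{i:y_i^*=v_i^*=0\}$, and let $\nu>0$ be a lower bound for the positive entries of $(y^*,v^*)$. Suppose that*

$$\|x_0-x^*\|+\|y_0-y^*\|\le\frac{\nu}{15L^3},\qquad\sigma_0=\frac1{6L^2}.$$

*Then the undamped method satisfies*

$$\mathcal E_{k+1}\le\nu L^{-2^k}$$

*for all but at most $|J|$ values of $k\ge0$.*

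*Proof.* Put $t_i^*=y_i^*+v_i^*$. Since $x^*-d\in S$, Proposition 1 gives $t_i^*\ge p_i+d_i^v$. In step $k$ we apply Proposition 2 with $\hat x=x^*+\tau_kd$, and we denote its quantities by $\eta_k$ and $\rho_k$. By (6),

$$t_i^*\le t_i\le2t_i^*/\sigma_k.$$

The initial error is at most $\sigma_0^{3/2}\nu$, and $\sigma_0\le1/54$. Thus step $0$ is aligned. For $i\notin J$, the initial leading entry is at least $3t_i^*/4$, and the initial trailing entries $a_i$ satisfy $\sum_{i\notin J}a_i^2\le\sigma_0^3\nu^2$. By Lemma 2(i), the initial slopes of these indices are at most $2(a_i/t_i^*)^2$.

Assume that no index outside $J$ is reset before step $k$. Then steps $0,\dots,k$ are aligned, and Lemma 2(ii) gives $\omega_i\le2(a_i/t_i^*)^{2^{k+1}}$ at step $k$ for $i\notin J$. Since $t_i^*\ge\nu$,

$$\eta_k\le\frac4{\sigma_k}\sum_{i\notin J}t_i^*\Big(\frac{a_i}{t_i^*}\Big)^{2^{k+1}}\le\frac{4\nu}{\sigma_k}\Big(\sum_{i\notin J}\frac{a_i^2}{\nu^2}\Big)^{2^k}\le4\nu\sigma_k^2.$$

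The corresponding bound holds at each earlier step. Proposition 2(i) gives $\|u_{j+1}-x^*\|\le\rho_j$ for $j\le k$, so

$$\rho_k\le\nu\Big(\sigma_0^{3/2}+4L\sum_{j\le k}\sigma_j\Big)\le5L\sigma_0\nu<\frac\nu L.$$

By Proposition 2(ii), step $k$ resets no index outside $J$. By induction these bounds hold for all $k$. In particular $\rho_k\le\nu/3$, and (6) gives $\|d_{k+1}-d\|\le2\nu\sigma_k/3$.

Exclude the at most $|J|$ steps at which some index is reset for the first time. At any other step $k$, every index that is reset has slope at least $6^{-2^k}$, by Lemma 2(iv). Then (7) and (8) give $\min(y_i^+,v_i^+)^2\le6^{2^k}|y_i^+v_i^+|$ for all $i\in J$. By parts (ii) and (iii) of Proposition 2,

$$\|\min(y_{k+1},v_{k+1})\|\le2\eta_k+\tfrac12\rho_k\big(6^{2^k}\sigma_k\big)^{1/2}\le8\nu\sigma_k^2+\tfrac\nu6L^{-2^k}.$$

Since $\frac23\sigma_k+8\sigma_k^2\le\sigma_k\le L^{-2^k}/18$, the result follows. ∎

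The number $\nu$ need not be bounded away from zero on the solution set. Nevertheless, the regions of convergence cover a neighborhood of uniform width.

**Corollary 1.** *Let (1) be solvable, and let $Z$ be the set of KKT pairs $(x,y)$, which may be unbounded. There are $C,\bar r>0$ with the following property. If $(x_0,y_0)$ is within distance $r\in(0,\bar r]$ of $Z$, then the undamped method with $\sigma_0=1/(6L^2)$ satisfies $\mathcal E_{k+1}\le CrL^{-2^k}$ for all but at most $q$ values of $k$.*

*Proof.* We measure distances in the norm $\|x\|+\|y\|$. Let $\mathcal I$ be a set of entries of $(y,v)$ that contains at least one entry of each pair. Let $Z_{\mathcal I}\subseteq Z$ be the polyhedron on which $F(x)=Ey$, $(y,v)\ge0$ and the entries in $\mathcal I$ vanish.

There are $C_1,\bar\nu>0$, valid for all such $\mathcal I$, with the following property. If a point of $Z$ has all its entries in $\mathcal I$ below some $\nu\le\bar\nu$, then $Z_{\mathcal I}$ contains a point within $C_1\nu$ of it. For nonempty $Z_{\mathcal I}$ this is Hoffman's bound. For empty $Z_{\mathcal I}$, the sum of these entries has a positive minimum over the polyhedron $\{F(x)=Ey,\ (y,v)\ge0\}$, so a small $\bar\nu$ excludes this case.

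Start with a point of $Z$ within $r_0=r$ of $(x_0,y_0)$. Given a point of $Z$ within $r_j$ of $(x_0,y_0)$, put $\nu_j=15L^3r_j$. If all its positive entries are at least $\nu_j$, stop. Otherwise let $\mathcal I$ consist of its entries below $\nu_j$, move to a nearest point of $Z_{\mathcal I}$, and put $r_{j+1}=r_j+C_1\nu_j$.

Each move increases the number of zero entries, so there are at most $q$ moves. Hence $\nu_j\le Cr$ with $C=15L^3(1+15L^3C_1)^q$, and all moves are possible if $\bar r=\bar\nu/C$. Theorem 3 applies at the final point. ∎

### 4.1 Infeasibility Detection

It remains to interpret Theorem 2 when $d\ne0$. The use of differences of iterates as certificates follows Banjac et al. [16] and [1], and the closest feasible problem is studied in [8]. What is new is the rate.

**Corollary 2 (Quadratic infeasibility detection).** *Suppose that (1) has no solution. Then $d\ne0$, and the computable vectors $d_k$ of Algorithm 1 satisfy $\|d_k-d\|\le\varepsilon$ after $\log_2\log_2(1/\varepsilon)+O(1)$ linear solves. Moreover:*

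*(i) The dual is infeasible if and only if $d^z\ne0$. In that case $d^z\in D_1$ is a certificate, with $f^Td^z=-\|d^z\|^2$.*

*(ii) Problem (1) is infeasible if and only if $(d^\lambda,d^v)\ne0$. In that case $(d^\lambda,d^v)\in D_2$ is a certificate, with $h^Td^\lambda+b^Td^v=-\|(d^\lambda,d^v)\|^2$.*

*(iii) The vector $(d^\lambda,d^v)$ is the shortest shift of $(h,b)$ that makes (1) feasible. If the dual is feasible, then $z_k$ converges at the rate (15) to a minimizer of the shifted problem.*

*Proof.* The rate is given by Theorem 2. The projection defining $d$ splits over $D_1$ and $D_2$, so (5) holds for each factor separately. Together with Farkas' lemma, this proves (i) and (ii).

The shift $(d^\lambda,d^v)$ restores feasibility because $S\ne\emptyset$. If a shift $s$ also does, Farkas' lemma gives $((h,b)+s)^T(d^\lambda,d^v)\ge0$. Hence $s^T(d^\lambda,d^v)\ge\|(d^\lambda,d^v)\|^2$, and so $\|s\|\ge\|(d^\lambda,d^v)\|$.

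If the dual is feasible, then $d^z=0$ and $z_k$ is the first block of $u_k$. Its limit is the first block of $u^*+\tau d$, which for large $\tau$ is a KKT point of the shifted problem. ∎

## 5 Conclusions

With a squared regularization parameter, a retained slack and undamped trial steps, FBstab converges quadratically per linear solve on every convex QP. This includes degenerate, infeasible and unbounded problems. Near a solution, the undamped method has an explicit radius of convergence that involves no inverse Jacobian or error bound constant.

The rates are R-rates and assume exact arithmetic. We have not bounded the work done before iteration $k_1$ in Theorem 2, and we report no numerical experiments. Natural next steps are an analysis in floating point, where $\sigma_k$ must be bounded below, and an extension to nonlinear constraints.

## References

[1] D. Liao-McPherson and I. Kolmanovsky. FBstab: A stabilized semismooth quadratic programming algorithm with applications in model predictive control. arXiv:1901.04046, 2019. Journal version in *Automatica* 113, 2020. Numbering refers to the arXiv version.

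[2] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14:877–898, 1976.

[3] N. Yamashita and M. Fukushima. The proximal point algorithm with genuine superlinear convergence for the monotone complementarity problem. *SIAM J. Optim.* 11:364–379, 2000.

[4] H. Dan, N. Yamashita and M. Fukushima. A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions. *Math. Oper. Res.* 27:743–754, 2002.

[5] R. Behling, A. Fischer, K. Schönefeld and N. Strasdat. A special complementarity function revisited. *Optimization* 68:65–79, 2019.

[6] C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.

[7] C. Ding, F. Feng and X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.

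[8] A. Chiche and J. C. Gilbert. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. *J. Convex Anal.* 23:425–459, 2016.

[9] R. Andrews, J. Carpentier and A. Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.

[10] R. H. Byrd, F. E. Curtis and J. Nocedal. Infeasibility detection and SQP methods for nonlinear optimization. *SIAM J. Optim.* 20:2281–2299, 2010.

[11] A. Fischer. A special Newton-type optimization method. *Optimization* 24:269–284, 1992.

[12] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Programming Study* 14:206–214, 1981.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49:263–265, 1952.

[14] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.* 5:366–372, 1980.

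[15] F. J. Luque. Asymptotic convergence analysis of the proximal point algorithm. *SIAM J. Control Optim.* 22:277–293, 1984.

[16] G. Banjac, P. Goulart, B. Stellato and S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. *J. Optim. Theory Appl.* 183:490–519, 2019.
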